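# Decoder Size Thresholds for Deep Generative Uncertainty Quantification in Spatially Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The GeoVAE of Jeon, Scheffler and Guhaniyogi replaces the posterior of a spatially varying coefficient model by the law of a neural decoder applied to a few latent variables, plus independent Gaussian noise. This article determines how large such a decoder must be, whatever the training objective. For $K$ basis coefficients, we consider ReLU decoders with unrestricted weights, $r=o(K/\log^2K)$ inputs, depth $L$, and width $W$ between $8K$ and a power of $K$. For every well-conditioned Gaussian posterior, the least Kullback–Leibler error is determined, up to $o(K)$, by the single number $rL\log(W/r)$. We then treat GeoVAE with fixed latent dimensions, cubic splines, a flat prior, uniform locations, independently drawn covariate vectors and sample size $N\gg K^2$. Under an explicit limit on collinearity, its least total variation distance to the posterior jumps from one to zero at an explicit value of $L\log W/K$. Decoders of fixed depth therefore fail. For strongly collinear covariates, GeoVAE's synthesis layer can lower the required depth, but only by a constant factor.

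## 1 Introduction

A spatially varying coefficient model lets the effect of each predictor change with location (Gelfand et al., 2003). At $u\in[0,1]^d$,

$$y(u)=\beta_0(u)+\sum_{j=1}^Jx_j(u)\beta_j(u)+\epsilon(u),\qquad \epsilon(u)\sim\mathcal N(0,\tau^2).\tag{1}$$

Expanding each surface in $H$ basis functions leaves $K=(J+1)H$ unknown coefficients. Their posterior is dependent in two ways: neighbouring basis functions overlap, and correlated predictors compete to explain the same response.

GeoVAE (Jeon et al., 2026) is offered as a substitute for simulating a posterior. It gives each surface an 8-dimensional latent code and a decoder, and links the surfaces through a 16-dimensional shared code. Given the codes, all $K$ coefficients are independent. The draws are reported as credible intervals, but the accompanying theorems concern only the consistency of their mean. The natural strengthening would be that the law of the draws approaches the posterior. We ask when any choice of network weights makes this possible.

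### 1.1 Existing Approaches

GeoVAE's output is a semi-implicit variational family (Yin and Zhou, 2018). Jaakkola and Jordan (1998) showed that a mixture improves on its components by at most the mutual information of the mixing variable. Lange et al. (2021) studied the resulting trade-off through a Lagrangian, whose Gaussian form we use. Plummer (2025) gives approximation results and obstructions arising from tails and variance floors. Biroli et al. (2026) observe that the latent rate of an autoencoder with a factorized decoder must be at least the mutual information across any cut of the target. These results do not locate a threshold in network size.

The closest work on network size is Bailey and Telgarsky (2018). They count the affine pieces of a ReLU generator and obtain Wasserstein bounds for a uniform target, tight in form when the dimensions are fixed. Yang et al. (2022) treat more general targets. Our output dimension grows, so factors hidden in such bounds matter, and the decoder adds noise whose variance it chooses.

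In information theory, the randomness needed to simulate dependent variables by conditionally independent ones is the common information of Wyner (1975). Moharrer and Wei (2017) and Sula and Gastpar (2019) treat the Gaussian case, and Yu and Tan (2018) prove a strong converse for independent repetitions. The classical constructions use exponentially large tables. Kurri et al. (2021) study a coordinator who sees each party's private randomness, which is the role of GeoVAE's synthesis layer.

### 1.2 Our Contribution

The results concern ReLU decoders with unrestricted weights, $r=o(K/\log^2K)$ inputs and width between $8K$ and a power of $K$.

**(A) The capacity of a decoder.** A decoder can use exactly $rL\log(W/r)$ nats, up to $o(K)$, to approximate a well-conditioned Gaussian posterior. We identify the least Kullback–Leibler error at each capacity and the Gaussian law approached by all near-minimizers. At fixed depth and latent dimension, this is the mean-field approximation.

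**(B) A sharp threshold for GeoVAE.** For the spline design of Assumption 3, under the collinearity condition (6), the least total variation error jumps from one to zero at an explicit depth of order $K/\log K$. If the shared code is independent of the others, the threshold is exact without that condition.

**(C) The value of the synthesis layer.** In the same design, computing the shared code from the other codes can strictly lower the threshold. Correlated surfaces still require shared capacity of order $K$, however large the coefficient-specific codes are.

Section 2 defines the families, Section 3 states the results, and Section 4 gives two examples. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Basis Representation and Posterior

Write $\beta_j(u)=B(u)^\top\alpha_j$ and stack the $\alpha_j$ into $\alpha\in\mathbb R^K$. With $N$ observations, (1) becomes $y=D\alpha+\epsilon$. For known $\tau$ and a Gaussian or flat prior, the posterior $P$ is Gaussian.

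We condition on the data throughout, so every network weight may depend on them. The families below are invariant under translation and rescaling. We therefore take $P=\mathcal N(0,\Sigma)$, with density $p$ and precision $A=\Sigma^{-1}$.

### 2.2 Decoder Families

A network of shape $(r,L,W)$ has $r$ inputs, $L$ hidden ReLU layers of width at most $W$, and an affine output layer. Its *capacity* is

$$R=rL\log(W/r).$$

Let $\mathcal Q=\mathcal Q(r,L,W)$ be the set of laws of

$$\alpha=\mu(z)+\sigma(z)\odot\xi,\qquad \xi\sim\mathcal N(0,I_K).\tag{2}$$

Here $\mu$ has shape $(r,L,W)$, $\sigma$ is any positive measurable function, and $z$ is any random vector in $\mathbb R^r$ independent of $\xi$.

The GeoVAE family $\mathcal G$ has independent Gaussian codes $z_0,\dots,z_J\in\mathbb R^{d_c}$. Its shared code $z_g\in\mathbb R^{d_g}$ is conditionally Gaussian given these, with mean and diagonal covariance supplied by a *synthesis layer*, which may be any measurable map. The output is

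$$\alpha_j=\mu_j(z_j,z_g)+\sigma_j(z_j,z_g)\odot\xi_j,\qquad j=0,\dots,J,$$

where $(\mu_j,\log\sigma_j)$ is a network of shape $(d_c+d_g,L,W)$. Let $\mathcal G^{\rm ind}$ be the subfamily with a constant synthesis layer, so that $z_g$ is independent of the other codes. Stacking the decoders gives

$$\mathcal G^{\rm ind}\subset\mathcal G\subset\mathcal Q\big(d_g+(J+1)d_c,\;L,\;(J+1)W\big).\tag{3}$$

## 3 Theoretical Study

### 3.1 Notations

Total variation takes values in $[0,1]$, and $\mathrm{TV}(\mathcal F,P)=\inf_{Q\in\mathcal F}\mathrm{TV}(Q,P)$. We write $\|x\|_\Lambda^2=x^\top\Lambda x$. Matrix norms are operator norms unless marked, and $\Delta$ always denotes a diagonal matrix. Define

$$C(A)=\min_{0\prec\Delta\preceq A^{-1}}\tfrac12\log\det(A^{-1}\Delta^{-1}),$$

the Gaussian form of Wyner's common information, and

$$\Gamma(R)=\min\Big\{\mathrm{KL}\big(\mathcal N(0,S)\,\|\,P\big):\ 0\prec\Delta\preceq S,\ \ \tfrac12\log\det(S\Delta^{-1})\le R\Big\}.\tag{4}$$

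By Lemma A.1, the minimizing covariance $S(R)$ is unique. It is the mean-field covariance $\operatorname{diag}(A)^{-1}$ at $R=0$, and it is $\Sigma$ for $R\ge C(A)$.

For splines we need

$$g(\omega)=\frac{2416+2382\cos\omega+240\cos2\omega+2\cos3\omega}{5040},\qquad c_\star=-\frac1{4\pi}\int_{-\pi}^{\pi}\log g(\omega)\,d\omega\approx0.5534.$$

### 3.2 Assumptions

**Assumption 1 (Conditioning).** $K\to\infty$, and $\kappa^{-1}I\preceq A\preceq\kappa I$ for a fixed $\kappa>1$.

**Assumption 2 (Decoder size).** $1\le r=o(K/\log^2K)$, $W\ge8K$, $\log W=O(\log K)$ and $R=O(K)$.

**Assumption 3 (Spline design).** The integers $d,J\ge1$ are fixed. Locations are i.i.d. uniform on $[0,1]^d$. The vectors $x=(1,x_1,\dots,x_J)^\top$ are i.i.d. from a fixed law and independent of the locations, with finite fourth moments and $\Omega=E xx^\top\succ0$. The basis consists of tensor-product cubic B-splines with equally spaced interior knots and repeated boundary knots. The prior is flat, $H\to\infty$ and $H^2/N\to0$.

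**Assumption 4 (GeoVAE size).** The integers $d_g\ge1$ and $d_c\ge0$ are fixed, $W\ge8K$, $\log W=O(\log K)$, and $L\log W/H\to t\in[0,\infty)$.

For a flat prior, Assumption 1 is the eigenvalue condition of Jeon et al. (2026). Assumption 3 takes random locations from their theory, and the basis and independently drawn covariates from their simulations. It allows $H\asymp N^{d/(2s+d)}$ for every smoothness $s>d/2$, which is their range. Our impossibility results also apply to narrower networks and to bounded weights, since these give subfamilies.

### 3.3 Main Results

The first two theorems hold for any well-conditioned Gaussian posterior.

**Theorem 3.1.** *Suppose Assumptions 1–2 hold, and fix $\varepsilon>0$.*

1. *If $R\ge C(A)+\varepsilon K$, then $\mathrm{TV}(\mathcal Q,P)\to0$. A standard Gaussian $z$ and a constant $\sigma$ suffice.*
2. *If $\Gamma(R)\ge\varepsilon K$, then $\mathrm{TV}(\mathcal Q,P)\to1$.*

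**Theorem 3.2.** *Under Assumptions 1–2,*

$$\inf_{Q\in\mathcal Q}\mathrm{KL}(Q\|P)=\Gamma(R)+o(K).$$

*Moreover, let $Q\in\mathcal Q$ attain the infimum up to $o(K)$. Then $\mathrm{KL}\big(Q\,\|\,\mathcal N(0,S(R'))\big)=o(K)$ for every nonnegative sequence $R'=R+o(K)$.*

For general $A$, the two conditions of Theorem 3.1 leave a gap. For splines we obtain matching conditions. Put

$$t_{\rm tot}=\frac{C(\Omega)+(J+1)\,d\,c_\star}{d_g+(J+1)d_c},\qquad t_{\rm sh}=\frac{C(\Omega)}{d_g},\qquad t^*(d_g,d_c)=\max(t_{\rm tot},t_{\rm sh}).\tag{5}$$

Dependence within a surface costs $d\,c_\star$ nats per basis function, and dependence between surfaces costs $C(\Omega)$. The first ratio divides the total cost among all latent coordinates. The second charges the between-surface cost to the shared code alone.

**Theorem 3.3.** *Under Assumptions 3–4, the following hold in probability.*

1. *If $t<t_{\rm tot}$, then $\mathrm{TV}(\mathcal G,P)\to1$.*
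2. *If $t>t^*(d_g,d_c)$, then $\mathrm{TV}(\mathcal G^{\rm ind},P)\to0$.*
3. *If $t<t_{\rm sh}$, then $\mathrm{TV}(\mathcal G^{\rm ind},P)\to1$, even if $d_c$ grows arbitrarily with $N$.*

*Thus $t^*$ is the exact threshold for $\mathcal G^{\rm ind}$. It is the exact threshold for all of $\mathcal G$ whenever $t_{\rm sh}\le t_{\rm tot}$, that is, whenever*

$$d_c\,C(\Omega)\le d_g\,d\,c_\star.\tag{6}$$

The last theorem concerns the synthesis layer. Let $\mathrm{TC}(\Omega)=\frac12\log\{\det\Omega\prod_j(\Omega^{-1})_{jj}\}$. This total correlation is positive unless $\Omega$ is diagonal.

**Theorem 3.4.** *Under Assumptions 3–4, the following hold in probability.*

1. *Let $k$ be an integer with $1\le k\le\min(d_c,d_g/J)$. If $t>t^*(d_g+k,d_c-k)$, then $\mathrm{TV}(\mathcal G,P)\to0$. A linear synthesis layer suffices.*
2. *If $t<\mathrm{TC}(\Omega)/\{(J+1)d_g\}$, then $\mathrm{TV}(\mathcal G,P)\to1$, even if $d_c$ grows arbitrarily with $N$.*

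As $C(\Omega)\to\infty$, the ratio $t^*(d_g+k,d_c-k)/t^*(d_g,d_c)$ tends to $d_g/(d_g+k)$. So for strongly collinear covariates, there are depths at which GeoVAE can reproduce the posterior but cannot do so with an independent shared code.

## 4 Examples

### 4.1 The GeoVAE Configuration

The simulations of Jeon et al. use $d=2$, $J=3$, $\Omega=I$, $d_c=8$ and $d_g=16$. For these dimensions, (6) reads $C(\Omega)\le4c_\star\approx2.21$, and here $C(\Omega)=0$. Under Assumptions 3–4, the critical depth is

$$L=\frac{c_\star}{6}\,\frac{H}{\log W}\approx0.0922\,\frac H{\log W}.$$

At resolution $H\asymp N^{d/(2s+d)}$, the depth must therefore grow like $N^{d/(2s+d)}/\log N$.

### 4.2 Two Surfaces below the Threshold

Take an orthonormal basis and the precision

$$A=\begin{pmatrix}1&\varrho\\ \varrho&1\end{pmatrix}\otimes I_H,\qquad 0<\varrho<1.$$

Then $C(A)=H\operatorname{artanh}\varrho$. Let $R=\vartheta H<C(A)$.

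By uniqueness, the minimizer of (4) inherits the signed permutation symmetries of $A$. Hence $\Delta$ is a multiple of the identity, and $S=S_0\otimes I_H$ where $S_0$ has eigenvectors $(1,\pm1)$. The constraint bounds the ratio of its eigenvalues by $e^{2\vartheta}$. Minimizing over these two eigenvalues gives

$$S_0=\frac1{1-\varrho\tanh\vartheta}\begin{pmatrix}1&-\tanh\vartheta\\-\tanh\vartheta&1\end{pmatrix},\qquad \Gamma(R)=H\log\cosh(\operatorname{artanh}\varrho-\vartheta).$$

Now take any Kullback–Leibler near-minimizer in $\mathcal Q$. By Theorem 3.2 and inequality (7) below, its integrated variance $\int\operatorname{Var}\beta_j(u)\,du$ is asymptotically the posterior value multiplied by

$$\frac{1-\varrho^2}{1-\varrho\tanh\vartheta}.$$

At fixed depth and latent dimension, $\vartheta\to0$. The whole variance deficit of the mean-field approximation then remains.

## 5 Conclusion and Future Work

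A few latent variables can represent a high-dimensional spatial posterior, but only if the decoder is deep enough to read order $K$ nats from them. In the spline design, (5) gives the exact constant under condition (6).

We have not determined the threshold for an unrestricted synthesis layer when (6) fails. Theorems 3.3 and 3.4 then give only its order. The results are asymptotic and do not assess the 576-coefficient experiments of Jeon et al. Our constructions use large weights, and we do not claim that gradient training finds them. Finally, total variation concerns the joint law, so the lower bounds do not exclude calibrating individual intervals by other means, such as conformal prediction.

## Appendix

### A.1 Auxiliary Results

We use the inequality of Talagrand (1996) for the quadratic Wasserstein distance,

$$\mathcal W_2^2\big(Q,\mathcal N(0,S)\big)\le2\|S\|\,\mathrm{KL}\big(Q\,\|\,\mathcal N(0,S)\big).\tag{7}$$

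Suppose $\|S\|=O(1)$. A divergence of $O(K)$ then gives $E_Q\|\alpha\|^2=O(K)$. A divergence of $o(K)$ gives $\|E_Q\alpha\|^2=o(K)$, and $E_Q\alpha^\top M\alpha=\operatorname{tr}(MS)+o(K)$ whenever $\|M\|=O(1)$.

**Lemma A.1.** *Under Assumption 1, let $0\le R<C(A)$. Then (4) has a unique minimizer $(S,\Delta)$, and $\frac12\log\det(S\Delta^{-1})=R$. There is $\lambda\in(0,1]$ such that:*

*(a) $Z=A-(1-\lambda)S^{-1}$ is positive semidefinite, with $Z_{kk}=\lambda/\Delta_{kk}$;*

*(b) $\Gamma(R)\le\Gamma(R')+\lambda(R'-R)$ for all $R'\ge0$;*

*(c) $\operatorname{tr}(AS)=K$, $\Gamma(R)=\frac12\log\det(\Sigma S^{-1})$, and $(2\kappa)^{-1}I\preceq S\preceq2\kappa^3I$.*

*Also, $\Gamma$ is 1-Lipschitz on $[0,\infty)$, and $\Gamma(0)\le C(A)\le K\log\kappa$.*

*Proof.* For $\lambda\in(0,1]$, minimize $\mathrm{KL}(\mathcal N(0,S)\|P)+\frac\lambda2\log\det(S\Delta^{-1})$ over $0\prec\Delta\preceq S$. Up to a constant, twice this objective is

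$$\operatorname{tr}(AS)-(1-\lambda)\log\det S-\lambda\log\det\Delta.$$

Its sublevel sets are compact, locally uniformly in $\lambda$. It is strictly convex for $\lambda<1$. At $\lambda=1$, its only minimizer is $S=\Delta=\operatorname{diag}(A)^{-1}$. The minimizer is therefore unique and continuous in $\lambda$.

Let $R_\lambda=\frac12\log\det(S_\lambda\Delta_\lambda^{-1})$, so that $R_1=0$. The minimum is at most $\lambda C(A)$. Hence $S_\lambda\to\Sigma$ as $\lambda\to0$, and $\liminf R_\lambda\ge C(A)$. Choose $\lambda$ with $R_\lambda=R$. Comparing its minimizer with feasible pairs in (4) proves uniqueness and (b).

Slater's condition holds. The Karush–Kuhn–Tucker conditions give (a) and $Z(S-\Delta)=0$. Thus $AS=(1-\lambda)I+Z\Delta$. Taking traces gives $\operatorname{tr}(AS)=K$, and with it the formula for $\Gamma$.

By (a), $S\succeq(1-\lambda)\Sigma$ and $S\succeq\Delta\succeq(\lambda/\kappa)I$. Since $S^{-1}\preceq\Delta^{-1}$, (a) also gives $A_{kk}\le1/\Delta_{kk}$. Thus $\|\Delta\|\le\kappa$ and $\|S\|\le\kappa(1+\kappa^2)$. The final claims follow from (b), monotonicity, and the choice $\Delta=\kappa^{-1}I$ in the definition of $C(A)$. ∎

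**Lemma A.2.** *A network $\mu$ of shape $(r,L,W)$ with $W\ge r$ has at most $e^{R+rL}$ affine pieces. Under Assumption 2, for each positive diagonal $\Lambda$ there is a probability density $\nu$ such that, for all $x$ and $z$,*

$$-\log\nu(x)\le R+o(K)+\tfrac12\log\det(2\pi\Lambda^{-1})+\tfrac12\|x-\mu(z)\|_\Lambda^2+\tfrac1{2K}\|x\|_\Lambda^2.\tag{8}$$

*The $o(K)$ term is $rL+\frac r2\log K$.*

*Proof.* The count follows Bailey and Telgarsky (2018). For $m\ge r$ affine functions $f_i$ on $\mathbb R^r$, the vector $(1\{f_i>0\})_i$ takes at most $(em/r)^r$ values. Given the activation pattern of the earlier layers, each layer's pre-activations are affine in $z$. Multiplying over layers gives $(eW/r)^{rL}$ patterns.

For (8), change variables so that $\Lambda=I$. The range of $\mu$ lies in at most $e^{R+rL}$ affine spaces $a+V$, with $\dim V=r$ and $a\perp V$. Let $\nu$ be the equally weighted mixture of the laws $\mathcal N(a,\Pi_{V^\perp}+K\Pi_V)$, where $\Pi$ denotes orthogonal projection. Keeping one component whose space contains $\mu(z)$ gives (8). Finally, $rL=R/\log(W/r)=o(K)$. ∎

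**Lemma A.3.** *Under Assumptions 1–2, let $Z\succeq0$ have positive diagonal part $\Lambda$ and $\|Z\|=O(1)$. Put*

$$\Psi(Z)=\tfrac12\{\log\det(\Sigma\Lambda)+K-\operatorname{tr}(Z\Sigma)\}.$$

*If $R\le\Psi(Z)-\varepsilon K$ for a fixed $\varepsilon>0$, then $\mathrm{TV}(\mathcal Q,P)\to1$.*

*Proof.* Fix $Q\in\mathcal Q$ and take $\nu$ from Lemma A.2. With $v=\operatorname{tr}(Z\Sigma)+K^{2/3}=O(K)$, define

$$\mathcal T=\{x:\ \nu(x)\le Kp(x),\ \ x^\top Ax\ge K-K^{2/3},\ \ x^\top Zx\le v,\ \ \|x\|_\infty\le\log K\}.$$

Markov's inequality, Chebyshev's inequality and a Gaussian union bound give $P(\mathcal T)\to1$.

Write $e=\sigma(z)\odot\xi$. If $\alpha\in\mathcal T$, then (8) gives, for large $K$,

$$\|e\|_\Lambda^2\ge\log\det(\Sigma\Lambda)+K-2R-o(K)\ge v+\varepsilon K.\tag{9}$$

Condition on $z$ and put $s=\sum_kZ_{kk}\sigma_k^2$. There are three cases.

- Some $\sigma_k>K^{1/4}$. Then $\Pr(|\alpha_k|\le\log K\mid z)\le K^{-1/4}\log K$.
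- All $\sigma_k\le K^{1/4}$, and $s\le v+\varepsilon K/2$. Then $\|e\|_\Lambda^2$ has mean $s$ and variance at most $2\|Z\|\sqrt K\,s$. So (9) has probability $O(K^{-1/2})$.
- All $\sigma_k\le K^{1/4}$, and $s>v+\varepsilon K/2$. Then $\alpha^\top Z\alpha$ has mean $m=s+\mu^\top Z\mu$ and variance at most $4\|Z\|\sqrt K\,m$. So $\alpha^\top Z\alpha\le v$ has probability at most $4\|Z\|\sqrt K\,m/(m-v)^2=O(K^{-1/2})$.

Hence $Q(\mathcal T)\to0$. All bounds are uniform in $Q$. ∎

The next lemma combines soft covering (Wyner, 1975; Cuff, 2013), pairwise independent affine codes (Gallager, 1968), and Gauss–Hermite inputs (Wu and Verdú, 2010). Write $\langle x\rangle=\operatorname{dist}(x,2\mathbb Z)$. Scalar functions act coordinatewise.

**Lemma A.4.** *Fix $\varepsilon>0$ and $\kappa'\ge1$. Let $0\prec T\preceq S\preceq\kappa'T$ have dimension $K'\le K$. Let $w$ be uniform on $\{0,\dots,b-1\}^m$, where*

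$$m\log b\ge\tfrac12\log\det(ST^{-1})+\varepsilon K.$$

*There are a matrix $M$, numbers $a_{ki}\in[0,2]$, and a nondecreasing step function $\psi$ with $O(\log K)$ jumps, for which the map*

$$V(w)=M\psi(\langle\theta(w)\rangle),\qquad \theta_k(w)=a_{k0}+\sum_{i=1}^m a_{ki}w_i,\quad k\le K',\tag{10}$$

*has the following properties.*

*(a) The sum of $V(w)$ and independent $\mathcal N(0,T)$ noise is within total variation $O(1/K)$ of $\mathcal N(0,S)$.*

*(b) If $v$ has entries in $[\min\psi,\max\psi]$, the density of $\mathcal N(Mv,T)$ is at most $e^{O(K\log K)}$ times that of $\mathcal N(0,S)$.*

*Proof.* By simultaneous diagonalization, assume $T=I$ and $S=\operatorname{diag}(1+s_k^2)$, with bounded $s_k$. Take $M=\operatorname{diag}(s_k)$.

*Scalar approximation.* Let $X$ follow the $n$-point Gauss–Hermite rule for $\mathcal N(0,1)$, and let $\psi$ be its left-continuous quantile function. The moments of $X$ match the normal moments through order $2n-1$. Its even moments never exceed them, and $|X|\le2\sqrt n$.

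Put $\gamma=s^2/(1+s^2)$. Mehler's formula, Cramér's bound $|\mathrm{He}_i(x)|\le1.09\sqrt{i!}\,e^{x^2/4}$, and $Ee^{X^2/4}\le\sqrt2$ give

$$\chi^2\big(sX+\xi\,\|\,\mathcal N(0,1+s^2)\big)=\sum_{i\ge2n}\gamma^i\frac{\{E\,\mathrm{He}_i(X)\}^2}{i!}\le\frac{3\gamma^{2n}}{1-\gamma}.$$

Choose $2\le n=O(\log K)$ so that this is at most $K^{-4}$ for every $s_k$. Let $\bar q=\prod_k\bar q_k$ be the density of $Y=(s_kX_k+\xi_k)_k$, built from independent copies. It is within total variation $1/K$ of $\mathcal N(0,S)$.

*Random coefficients.* Draw the $a_{ki}$ independently and uniformly from $[0,2]$. For $w\ne w'$, the difference $\theta_k(w)-\theta_k(w')$ is uniform modulo 2 and does not involve $a_{k0}$. Thus the vectors $V(w)$ are pairwise independent, each distributed as $V=(s_kX_k)_k$.

Let $\varphi$ be the standard Gaussian density, and put

$$q(y)=b^{-m}\sum_w\varphi(y-V(w)),\qquad \imath=\log\frac{\varphi(Y-V)}{\bar q(Y)}.$$

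Split each summand of $q$ according to whether it exceeds $e^h\bar q(y)$. The lower part of $q(y)$ has variance at most $b^{-m}e^h\bar q(y)^2$. The upper part has expected integral $\Pr(\imath>h)$. Therefore

$$E\,\mathrm{TV}(q,\bar q)\le\tfrac12(b^{-m}e^h)^{1/2}+\Pr(\imath>h).$$

The Gaussian maximizes entropy at fixed variance, so $E\imath\le\frac12\log\det S$. Jensen's inequality gives $e^{-(y^2+s_k^2)/2}\le\sqrt{2\pi}\,\bar q_k(y)\le1$. Hence the independent summands of $\imath$ have bounded variances. Taking $h=\frac12\log\det S+\varepsilon K/2$ gives $E\,\mathrm{TV}(q,\bar q)=O(1/K)$. Some realization of the coefficients therefore satisfies (a).

For (b), the density ratio of $\mathcal N(sv,1)$ to $\mathcal N(0,1+s^2)$ is at most $\sqrt{1+s^2}\,e^{v^2/2}$, and $v^2\le4n$. ∎

We compute (10) by digit extraction (Bartlett et al., 1998), together with folds and steep ramps as in Bailey and Telgarsky (2018).

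**Lemma A.5.** *Suppose Assumption 2 holds and $L/\log K\to\infty$. Fix $\kappa'$ and let $z\sim\mathcal N(0,I_r)$. From each $z_i$ one can extract $\ell$ digits in base $b$, with $r\ell\log b=R-o(K)$, whose joint law is within total variation $O(1/K)$ of uniform.*

*Consider maps of the form (10), each reading some of these digits, with at most $2K$ sums $\theta_k$ in total. A network of depth $L$ and width $W$ computes all of them with probability $1-O(1/K)$, using only the inputs whose digits are read. For every input, each output has the form $Mv$ of Lemma A.4(b).*

*Proof.* Set $b=\lfloor W/(4r)\rfloor$ and $\ell=L-\lceil c\log K\rceil$, for a large constant $c$. Then

$$r\ell\log b=R-O(rL+r\log^2K)=R-o(K).$$

On $[-2^m,2^m]$, one computes $\langle x\rangle$ by applying $|x|$, then $|x-2^i|$ for $i=m-1,\dots,1$, and finally $1-|x-1|$. This uses $m+1$ layers of width two. For now, allow indicator units and count each as two ReLU units. The network has four stages.

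1. Compute $v_i=\langle Kz_i\rangle$ on the event $\|z\|_\infty\le K$, in $O(\log K)$ layers. The Fourier series of the wrapped normal shows that $v_i$ is within total variation $e^{-K^2}$ of uniform on $[0,1]$.
2. In each of $\ell$ layers, replace each $v$ by $bv-w$, where $w=\sum_{i=1}^{b-1}1\{bv>i\}$ is its next digit. Add the digits into the running sums $\theta_k$. These sums are nonnegative, so each needs one unit. The width is at most $2rb+2K\le W$.
3. Compute each $\langle\theta_k\rangle$. Since $\theta_k\le2+2rLb$ is polynomially bounded in $K$, this takes $O(\log K)$ layers of width $4K$.
4. Compute $\psi-\min\psi$ by adding one jump per layer. Each coordinate needs a unit for its argument, a unit for its running sum, and an indicator. This takes $O(\log K)$ layers of width $8K$.

The output layer adds $\min\psi$ and applies $M$. Unused layers copy their inputs.

Now replace each $1\{x>0\}$ by $\{x_+-(x-\eta)_+\}/\eta$. For each input $z$, the output is unchanged once $\eta$ is small enough. Choose $\eta$ so that it is unchanged with probability at least $1-1/K$. The ramps take values in $[0,1]$, which gives the last claim. ∎

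**Lemma A.6.** *Under Assumption 3, there is an $H\times H$ matrix $G\preceq I$, with eigenvalues bounded away from zero, such that:*

*(a) after translation and rescaling, $\mathrm{TV}\big(P,\mathcal N(0,\Omega^{-1}\otimes G^{-1})\big)\to0$ in probability;*

*(b) $-\frac12\log\det G=d\,c_\star H+o(K)$;*

*(c) for each fixed $m$ and large $N$, there is $F\succeq0$ with unit diagonal, $\|F\|\le m^d$ and $\operatorname{tr}(FG^{-1})=H\{1+O(1/m)\}$.*

*Proof.* Let each axis have $n$ knot intervals, so that $H=(n+3)^d$. Let $G_1$ be $n$ times the univariate Gram matrix, and put $G=G_1^{\otimes d}$. The $L^2$ stability of B-splines bounds the eigenvalues of $G_1$ away from zero (DeVore and Lorentz, 1993, Chapter 5). Its entries are nonnegative and its row sums are at most one, so $G_1\preceq I$.

Since $\|B(u)\|\le1$,

$$E\|(n^d/N)D^\top D-\Omega\otimes G\|_F^2\le n^{2d}E\|x\|^4/N\to0.$$

The Gaussian divergence formula and Pinsker's inequality give (a).

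Deleting the first three and last three rows and columns of $G_1$ leaves the Toeplitz matrix with symbol $g$. By interlacing, this changes the log determinant by $O(1)$. Szegő's limit theorem gives $n^{-1}\log\det G_1\to(2\pi)^{-1}\int\log g$, proving (b).

Divide the univariate indices into consecutive runs of length $m$, the last possibly shorter. For the indicator $v$ of a run, $e=G_1v-v$ has bounded entries and vanishes except within three places of the run's ends. Hence

$$v^\top G_1^{-1}v=v^\top v-v^\top e+e^\top G_1^{-1}e=v^\top v+O(1).$$

The matrix $F=(\sum_vvv^\top)^{\otimes d}$ proves (c). ∎

For the shared code we need rounded decoders. Obtain $\bar\mu$ and $\bar\sigma$ by clipping each entry of $\mu$ and $\sigma$ to $[-K,K]$ and rounding up to a multiple of $K^{-2}$. Set $\bar\alpha=\bar\mu+\bar\sigma\odot\xi$. Let $\mathcal B$ be the event that some entry is clipped.

**Lemma A.7.** *Under Assumption 4, with $d_c$ unrestricted, the following hold uniformly over $\mathcal G$.*

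*(a) Take a fixed number of decoders, allowing repetitions, and freeze their coefficient-specific codes. As $z_g$ varies, their rounded outputs jointly take at most $\exp\{d_gtH+o(K)\}$ values.*

*(b) $\Pr(\mathcal B,\ \|\alpha\|_\infty\le2\log K)\to0$, and $E[\|\alpha-\bar\alpha\|^2;\mathcal B^c]\le2K^{-3}$.*

*Proof.* Freezing a code changes only biases. The stacked network has $d_g$ inputs and width $O(W)$, so Lemma A.2 bounds its number of pieces by $\exp\{d_gtH+o(K)\}$. On each piece, $\mu$ and $\log\sigma$ are affine. The rounded outputs are thus determined by the signs of $O(K^4)$ affine functions, which have $K^{O(1)}$ patterns. This proves (a).

A normal variable whose absolute mean or standard deviation exceeds $K$ lies in $[-2\log K,2\log K]$ with probability $O(K^{-1}\log K)$. Without clipping, each rounding error is at most $K^{-2}$. This proves (b). ∎

### A.2 Proofs of the Main Results

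**Proof of Theorem 3.1.** We begin with a construction that is also used for Theorem 3.2. Fix $\eta\in(0,1/2)$ and suppose $R\ge2\eta K$. Then $L/\log K\to\infty$. Let $(S,\Delta)$ be optimal in (4) at $R-2\eta K$, and set

$$T=(1-\eta)\Delta+\frac\eta{2\kappa}I.$$

The eigenvalue bounds of Lemma A.1(c) also hold when $S=\Sigma$. So $T\preceq S\preceq(4\kappa^4/\eta)T$, and

$$\tfrac12\log\det(ST^{-1})\le R-2\eta K-\tfrac K2\log(1-\eta)\le R-\eta K.$$

Since $T$ is diagonal, Lemmas A.4 and A.5 produce $Q\in\mathcal Q$ with

$$\mathrm{TV}\big(Q,\mathcal N(0,S)\big)=O(1/K),\qquad \sup\log\frac{dQ}{d\mathcal N(0,S)}=O(K\log K).\tag{11}$$

For part 1, choose $\eta\le\varepsilon/2$, so that $S=\Sigma$.

For part 2, take $\lambda,Z,S,\Delta$ from Lemma A.1. Its part (b), with $R'=C(A)$, gives $\lambda\ge\varepsilon/\log\kappa$. Thus $\|Z/\lambda\|=O(1)$.

Since $\operatorname{tr}(AS)=K$, Cauchy–Schwarz gives $\operatorname{tr}(S^{-1}\Sigma)\ge K$. Hence $\operatorname{tr}(Z\Sigma)\le\lambda K$, and

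$$\Psi(Z/\lambda)\ge\tfrac12\log\det(\Sigma\Delta^{-1})=R+\Gamma(R).$$

Lemma A.3 applies. ∎

**Proof of Theorem 3.2.** *Upper bound.* Fix $\eta\in(0,1/2)$. If $R<2\eta K$, the mean-field law belongs to $\mathcal Q$ and has divergence $\Gamma(0)\le\Gamma(R)+2\eta K$.

Otherwise, take $Q$ from (11). For any two densities,

$$\mathrm{KL}(q\|q')\le\{1+\sup\log(q/q')\}\,\mathrm{TV}(q,q'),$$

as one sees by writing $q=(q-q')+q'$ on $\{q>q'\}$. Thus $\mathrm{KL}(Q\|\mathcal N(0,S))=O(\log K)$. The log density ratio of $\mathcal N(0,S)$ to $P$ is quadratic with a bounded matrix, so (7) gives

$$\mathrm{KL}(Q\|P)=\Gamma(R-2\eta K)+o(K)\le\Gamma(R)+2\eta K+o(K).$$

Since $\eta$ is arbitrary, the upper bound follows.

*Lower bound.* We have $\Gamma(R')=\Gamma(R)+o(K)$. If $R'\ge C(A)$, both remaining claims are immediate. Otherwise, apply Lemma A.1 at $R'$.

It suffices to consider $Q$ with $\mathrm{KL}(Q\|P)\le\Gamma(0)+K$. For such $Q$, we have $E\|\mu\|^2+E\|\sigma\|^2=E\|\alpha\|^2=O(K)$, and the differential entropy $h(Q)$ is finite. Apply $h(Q)\le-E\log\nu(\alpha)$ and (8) with $\Lambda=\Delta^{-1}$. Since $\lambda\Lambda=\operatorname{diag}Z\preceq\kappa I$,

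$$\lambda h(Q)\le\lambda R'+\tfrac\lambda2\log\det(2\pi\Delta)+\tfrac12\sum_kZ_{kk}E\sigma_k^2+o(K),$$

uniformly in $\lambda$. The first two terms on the right sum to $\frac\lambda2\log\det(2\pi S)$. Direct expansion gives

$$\mathrm{KL}(Q\|P)-(1-\lambda)\mathrm{KL}\big(Q\|\mathcal N(0,S)\big)=\Gamma(R')+\tfrac\lambda2\log\det(2\pi S)-\lambda h(Q)+\tfrac12E\alpha^\top Z\alpha.$$

Also, $E\alpha^\top Z\alpha=E\mu^\top Z\mu+\sum_kZ_{kk}E\sigma_k^2$. Combining these,

$$\mathrm{KL}(Q\|P)\ge\Gamma(R')+(1-\lambda)\mathrm{KL}\big(Q\|\mathcal N(0,S)\big)+\tfrac12E\mu^\top Z\mu-o(K).\tag{12}$$

This proves the lower bound.

*Near-minimizers.* Pass to a subsequence on which $\lambda$ converges. If its limit is below one, (12) gives the claim.

If $\lambda\to1$, then $\|Z-A\|\to0$, so (12) gives $E\|\mu\|^2=o(K)$. Moreover,

$$(S^{-1}-A)_{kk}\le Z_{kk}/\lambda-A_{kk}\le\kappa(1/\lambda-1)\to0.$$

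Consequently,

$$\mathrm{KL}\big(Q\|\mathcal N(0,S)\big)=\mathrm{KL}(Q\|P)-\Gamma(R')+\tfrac12E\alpha^\top(S^{-1}-A)\alpha\le o(K).\qquad∎$$

In the remaining proofs, Lemma A.6(a) lets us take $\Sigma=\Omega^{-1}\otimes G^{-1}$. Let $\Delta_\Omega=\operatorname{diag}(\delta_0,\dots,\delta_J)$ attain $C(\Omega)$. The optimality conditions supply $Z_\Omega\succeq0$ with diagonal part $\Delta_\Omega^{-1}$ and $Z_\Omega(\Omega^{-1}-\Delta_\Omega)=0$. In particular, $\operatorname{tr}(Z_\Omega\Omega^{-1})=J+1$.

**Proof of Theorem 3.3.** *Part 1.* With $F$ from Lemma A.6(c),

$$\Psi(Z_\Omega\otimes F)=H\{C(\Omega)+(J+1)d\,c_\star\}+O(K/m)+o(K).$$

The largest family in (3) has capacity $\{d_g+(J+1)d_c\}tH+o(K)$. Fix a large $m$ and apply Lemma A.3.

*Part 2.* The hypothesis is equivalent to

$$d_gt>C(\Omega)+(J+1)(d\,c_\star-d_ct)_+.$$

Take all codes independent and standard normal, and use Lemma A.5 with $r=d_g+(J+1)d_c$. Each latent coordinate supplies digits of total entropy $tH+o(K)$. At a cost of $O(1/K)$ in total variation, treat all digits as independent and uniform.

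For a small fixed $\varepsilon>0$, split the digits of $z_g$ into $J+2$ disjoint groups. One common group has entropy at least $HC(\Omega)+\varepsilon K$. For each $j$, another group, together with the digits of $z_j$, has entropy at least $-\frac12\log\det G+\varepsilon K$.

Apply Lemma A.4 to the common group, with $T=\Delta_\Omega\otimes G^{-1}$ and $S=\Sigma$, to obtain $V_g$. Apply it to the digits assigned to surface $j$, with $T=\delta_jI$ and $S=\delta_jG^{-1}$, to obtain $V_j$. These $J+2$ vectors are independent.

Let decoder $j$ have variance $\delta_j$, and mean equal to $V_j$ plus block $j$ of $V_g$. It reads only $(z_j,z_g)$ and uses $K+H\le2K$ sums, so Lemma A.5 realizes it.

The vector $(V_j+\sqrt{\delta_j}\,\xi_j)_j$ is within total variation $O(1/K)$ of $\mathcal N(0,\Delta_\Omega\otimes G^{-1})$. Adding $V_g$ therefore gives a law within $O(1/K)$ of $P$.

*Part 3.* Put $Z=Z_\Omega\otimes G$, and let $\Lambda=\Delta_\Omega^{-1}\otimes G$ be its block-diagonal part. Then $\operatorname{tr}(Z\Sigma)=K$ and $\frac12\log\det(\Sigma\Lambda)=HC(\Omega)$. Fix $\eta>0$ and an integer $m$ with

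$$d_gt+(J+1)\eta<C(\Omega),\qquad (1+1/m)^2(1+\eta/2)<1+\eta.$$

For any centre $c$, comparing $p$ with the density of $\mathcal N(c,\Lambda^{-1})$ gives

$$P\{\|x-c\|_\Lambda^2\le(1+\eta)K,\ \ x^\top Ax\ge(1-\eta)K\}\le e^{-HC(\Omega)+\eta K}.\tag{13}$$

Fix $Q\in\mathcal G^{\rm ind}$. Draw one shared code and $m+1$ independent copies of $(z_j,\xi_j)_j$, producing $\alpha^0,\dots,\alpha^m$. Freeze copies $1,\dots,m$, and let $\mathcal C$ be the set of values of $m^{-1}\sum_{i=1}^m\bar\alpha^i$ as the shared code ranges over $\mathbb R^{d_g}$. This random set is independent of $\alpha^0$. By Lemma A.7(a), it has at most $\exp\{d_gtH+o(K)\}$ points.

Let $\phi(x)=\Pr\{\min_{c\in\mathcal C}\|x-c\|_\Lambda^2\le(1+\eta)K\}$. By (13) and a union bound, $E_P\phi\le\varepsilon_K^2$ for a sequence $\varepsilon_K\to0$ that does not depend on $Q$. Thus

$$\mathcal T=\{x:\ \phi(x)\le\varepsilon_K,\ \ x^\top Zx\le(1+\eta/2)K,\ \ \|x\|_\infty\le\log K\}$$

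satisfies $P(\mathcal T)\to1$.

We bound $Q(\mathcal T)$ using the box argument of Erdős (1964). Let $\mathcal E$ be the event that every recombination $(\alpha_0^{i_0},\dots,\alpha_J^{i_J})$ lies in $\mathcal T$. Given $z_g$, all the blocks $\alpha_j^i$ are independent. Applying Jensen's inequality once for each $j$, and then over $z_g$, gives

$$\Pr(\mathcal E)\ge Q(\mathcal T)^{(m+1)^{J+1}}.\tag{14}$$

On $\mathcal E$, choose a recombination $X$ uniformly at random. Its blocks are independent, and its mean is $a=(m+1)^{-1}\sum_i\alpha^i$. Averaging over this choice only,

$$(1+\eta/2)K\ge E\,X^\top ZX\ge\operatorname{tr}(Z\operatorname{Cov}X)=\frac1{m+1}\sum_{i=0}^m\|\alpha^i-a\|_\Lambda^2.$$

So some $\alpha^i$ is within squared $\Lambda$-distance $(1+1/m)^2(1+\eta/2)K$ of the average of the other $m$ copies. By Lemma A.7(b), the probability that $\mathcal E$ occurs and rounding moves some copy by more than one is $o(1)$. Exchangeability now gives

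$$\Pr(\mathcal E)\le(m+1)\,E[\phi(\alpha^0);\alpha^0\in\mathcal T]+o(1)\le(m+1)\varepsilon_K+o(1).$$

By (14), $Q(\mathcal T)\to0$ uniformly in $Q$. ∎

**Proof of Theorem 3.4.** *Part 1.* We use a real-valued form of the exclusive-or scheme of Kurri et al. (2021). Take the $z_j$ standard normal, and let $z_j'$ be the first $k$ coordinates of $z_j$. Let $z_g$ consist of the differences $z_j'-z_0'$ for $j=1,\dots,J$, followed by $d_g-Jk$ fresh standard normal variables.

Each decoder recovers $z_0',\dots,z_J'$ linearly from its input. The decoders thus share $d_g+k$ independent standard normal variables, and each retains $d_c-k$ private ones. Apply Theorem 3.3(2), absorbing the linear recovery into the first layer.

GeoVAE requires a positive variance in the synthesis layer, so add Gaussian noise to the differences. The decoder means are continuous and their output variances are positive constants. The resulting change in total variation therefore tends to zero with the added variance.

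*Part 2.* Fix $Q\in\mathcal G$. Add independent noise $\zeta\sim\mathcal N(0,K^{-1}I)$ under both $Q$ and $P$, which cannot increase total variation. Let $\tilde P=\mathcal N(0,\Sigma+K^{-1}I)$, with density $\tilde p$ and block marginals $\tilde p_j$.

For each possible rounded output $v$ of decoder $j$, let $\pi_j(v)$ be the probability, over $z_j$, that some value of $z_g$ produces $v$. This event is semialgebraic, hence measurable. Lemma A.7(a) gives

$$\sum_v\pi_j(v)\le M_K:=\exp\{d_gtH+o(K)\}.$$

The $z_j$ are independent. Whatever the synthesis layer does, the rounded outputs therefore equal $(v_0,\dots,v_J)$ with probability at most $\prod_j\pi_j(v_j)$.

Let $f_v$ be the density of $\bar\alpha_j+\zeta_j$ given output $v$, and put $\nu_j=\sum_v\pi_j(v)f_v$. The density $\bar q$ of $\bar\alpha+\zeta$ satisfies

$$\bar q\le\prod_j\nu_j,\qquad \int\nu_j\le M_K.$$

Under $\tilde P$, the variable $\log(\tilde p/\prod_j\tilde p_j)$ has mean $H\,\mathrm{TC}(\Omega)+O(1)$ and variance $O(K)$. Hence

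$$\mathcal T=\Big\{x:\ \|x\|_\infty\le\log K,\ \ \nu_j\le KM_K\tilde p_j\text{ for all }j,\ \ \log\frac{\tilde p}{\prod_j\tilde p_j}\ge H\,\mathrm{TC}(\Omega)-K^{2/3}\Big\}$$

satisfies $\tilde P(\mathcal T)\to1$. On $\mathcal T$,

$$\bar q/\tilde p\le\exp\big[H\{(J+1)d_gt-\mathrm{TC}(\Omega)\}+o(K)\big]\to0.$$

Thus $\Pr(\bar\alpha+\zeta\in\mathcal T)\to0$.

Given $\alpha$ and $\bar\alpha$, the laws of $\alpha+\zeta$ and $\bar\alpha+\zeta$ differ by at most $\sqrt K\|\alpha-\bar\alpha\|$ in total variation. Also, $\|\zeta\|_\infty\le\log K$ with probability tending to one. Lemma A.7(b) now gives $\Pr(\alpha+\zeta\in\mathcal T)\to0$, uniformly in $Q$. ∎
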